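# Deterministic Near-Linear Time Approximation Algorithms for Euclidean k-means with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

The known constant approximations for high-dimensional $k$-means that run in near-linear time are randomized, with or without outliers. For algorithms that only query distances, randomness is known to be necessary. We show that it is unnecessary in Euclidean space. For $n$ points in $\mathbb R^d$ with $z$ outliers, we give a deterministic $O(1/\epsilon)$-approximation that opens exactly $k$ centers, discards $(1+\epsilon)z$ points, and runs in time $\tilde O(ndk/\epsilon)$. For every fixed $\rho>0$, a second deterministic algorithm achieves ratio $O_\rho(1/\epsilon)$ with the same budgets in time $O((nd)^{1+\rho})$, for all $k$. For $z=0$, these are deterministic constant approximations for standard $k$-means in time $\tilde O(ndk)$ and in almost linear time. Running times count arithmetic operations and do not depend on the aspect ratio. The hidden constants are very large.

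## 1. Introduction

The $k$-means objective is the most widely used way to summarize a point set by a few centers. Since a handful of distant points can dominate it, Charikar et al. (2001) introduced a version of clustering in which some points may be left out.

**The k-means with outliers problem.** The input is a multiset $X$ of $n$ points in $\mathbb R^d$ and integers $k\ge1$, $z\ge 0$. The task is to choose $k$ centers in $\mathbb R^d$ and discard $z$ points, minimizing the sum of squared distances from the other points to their nearest centers.

Constant approximations that respect both budgets are known for this problem and for $k$-median, but their running times are far from linear (Chen, 2008; Krishnaswamy et al., 2018; see also the recent ratio $9+\epsilon$ in arXiv:2612.26117). Fast algorithms usually discard slightly more points. Grunau & Rozhoň (2022) obtained ratio $O(1/\epsilon)$ with $k$ centers and $(1+\epsilon)z$ outliers. Their running time has a factor $\log\Delta$, where $\Delta$ is the aspect ratio. Huang et al. (2024), whose work is our starting point, confined that factor to an additive term by a trimmed sampling rule. For $z=0$, locality-sensitive hashing gives constant ratios in almost linear time for all $k$ (Dupré la Tour & Saulpic, 2024; Jiang et al., 2025).

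All these fast algorithms are randomized, and much less is known deterministically, even for $z=0$. A constant ratio is achievable in quadratic time (Mettu & Plaxton, 2003), or with an overhead of $(n/k)^\rho$ over $ndk$ (Guha et al., 2000). In time $\tilde O(ndk)$, the best ratio we know of is $O(\log^2(n/k))$ (Costa & Farokhnejad, 2025). That work also rules out a deterministic constant ratio with $\tilde O(nk)$ distance queries in general metrics when $k=n^{o(1)}$. The deterministic Euclidean approximation scheme of Cohen-Addad et al. (2023) takes time exponential in $k$. Forster et al. (2026) study deterministic clustering in graphs.

This paper asks whether the guarantee of Huang et al. (2024) needs sampling at all. Randomness plays two roles in fast clustering, and we replace both.

The first role is to hit every large cluster. We instead build one partition tree for each vector of an orthogonal basis. The basis changes from level to level and is chosen from the data, so that many cells are split along a direction in which they are wide. By orthogonality, an unknown cluster is narrow in most directions, *however the basis was chosen*. Its density in its cell therefore grows until a cell median lands near it.

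The second role is to find close pairs by hashing. Deterministic dimension reduction is fast only for a near-linear number of vectors, while there are quadratically many pairs. We show that a constant number of rounds, each preserving few vectors, is enough. The same orthogonality protects all the close pairs that were never examined.

Let $\epsilon\in(0,1]$, and let $\tilde O$ hide factors polylogarithmic in $nd$.

**Theorem 1.1.** *A deterministic algorithm computes an $O(1/\epsilon)$-approximation for Euclidean $k$-means with outliers, with exactly $k$ centers and at most $(1+\epsilon)z$ discarded points, in time $\tilde O(ndk/\epsilon)$.*

**Theorem 1.2.** *For every fixed $\rho>0$, a deterministic algorithm computes an $O_\rho(1/\epsilon)$-approximation for the same problem, with exactly $k$ centers and at most $(1+\epsilon)z$ discarded points, in time $O((nd)^{1+\rho})$.*

Both use the following substitute for locality-sensitive hashing.

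**Theorem 1.3.** *For every fixed $\rho>0$ there is a constant $\beta$ with the following property. Given $n$ points in $\mathbb R^d$ and $r>0$, one can deterministically compute, in time $O((nd)^{1+\rho})$, a family of subsets of diameter at most $\beta r$. Every point lies in $O(n^\rho)$ subsets and is assigned a subset containing all points within distance $r$ of it.*

*Table 1. Results with exactly $k$ centers. Factors of $\log\Delta$ are omitted from earlier results for $z=0$.*

| Randomized results | Approximation | Outliers | Running time |
|---|---|---|---|
| Mettu & Plaxton (2004) | $O(1)$ | $z=0$ | $\tilde O(ndk)$ |
| Dupré la Tour & Saulpic (2024) | $O_\rho(1)$ | $z=0$ | $\tilde O(nd+n^{1+\rho})$ |
| Grunau & Rozhoň (2022) | $O(1/\epsilon)$ | $(1+\epsilon)z$ | $\tilde O(ndk\log\Delta/\epsilon^2)$ |
| Huang et al. (2024) | $O(1/\epsilon)$ | $(1+\epsilon)z$ | $\tilde O(ndk/\epsilon^2+d\,\mathrm{poly}(k/\epsilon)\log\Delta)$ |
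| **Deterministic results** | | | |
| Mettu & Plaxton (2003) | $O(1)$ | $z=0$ | $\tilde O(n^2d)$ |
| Guha et al. (2000) | $O_\rho(1)$ | $z=0$ | $\tilde O(ndk(n/k)^\rho)$ |
| Costa & Farokhnejad (2025) | $O(\log^2(n/k))$ | $z=0$ | $\tilde O(ndk)$ |
| **Theorem 1.1** | $O(1/\epsilon)$ | $(1+\epsilon)z$ | $\tilde O(ndk/\epsilon)$ |
| **Theorem 1.2** | $O_\rho(1/\epsilon)$ | $(1+\epsilon)z$ | $O((nd)^{1+\rho})$ |

Theorem 1.1 keeps the guarantee of Huang et al. (2024), up to constants. It removes the randomness, the additive polynomial term and the remaining dependence on $\Delta$, at the price of polylogarithmic factors. For $z=0$ and $\epsilon=1$, Theorems 1.1 and 1.2 are, to our knowledge, the first deterministic constant approximations with these running times in arbitrary dimension. Appendix A discusses lower bounds.

## 2. Preliminaries

Point sets are multisets, and $B(u,r)$ is the closed ball with center $u$ and radius $r\ge0$. We fix an optimal solution with centers $C^*$, inliers $N$ and cost $OPT$. Arithmetic operations, square roots and comparisons take unit time.

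For a power of two $b$, let $h_1,\dots,h_b\in\{\pm1\}^b$ be the rows of the Hadamard matrix, and let $\circ$ be the coordinatewise product. The columns are orthogonal, so every linear map $F$ on $\mathbb R^b$ satisfies

$$\frac1b\sum_{j=1}^b\|F(h_j\circ v)\|^2=\sum_{i=1}^b v_i^2\,\|Fe_i\|^2. \tag{1}$$

In particular, for every $\sigma\in\{\pm1\}^b$, the average of $\langle v,\sigma\circ h_j\rangle^2$ over $j$ is $\|v\|^2$.

We use three known deterministic algorithms. The first two are needed only for unit vectors and tolerate inverse-polynomial numerical error, so they introduce no dependence on $\Delta$.

**Lemma 2.1** (Ghashami et al., 2016). *Given an $m\times d$ matrix $A$ and an integer $q$, one can compute in time $O(mdq)$ a matrix $A'$ with $O(q)$ rows such that $\|Av\|^2-\|A'v\|^2\le\|A\|_F^2/q$ for all unit vectors $v$.*

**Lemma 2.2** (Engebretsen et al., 2002). *Given $m$ vectors in $\mathbb R^b$, one can compute in time $mb\,\mathrm{polylog}(mb)$ a linear map $F$ into $O(\log m)$ dimensions with $\|v\|^2\le\|Fv\|^2\le2\|v\|^2$ for every given vector $v$.*

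**Lemma 2.3** (Awerbuch et al., 1998). *Fix $\delta>0$. For a graph with $m$ vertices and $e$ edges, one can compute in time $O((m+e)m^\delta)$ a family of vertex sets of hop diameter $O(1/\delta)$. Each vertex lies in $O(m^\delta)$ sets and is assigned a set containing its two-hop neighborhood.*

Consider a family of subsets of a point set $Y$, each of diameter at most $\beta r$. We call $r$ its radius and $\beta$ its *stretch*. It is a *pair cover* if any two points at distance at most $r$ share a set. It is a *cover* if each $y$ is assigned a set $H_r(y)\supseteq Y\cap B(y,r)$. Replacing each set of a pair cover by a star and applying Lemma 2.3 gives a cover with stretch $O(\beta/\delta)$.

## 3. Deterministic Algorithms for k-means with Outliers

Section 3.1 moves the input onto few locations. Section 3.2 constructs covers, and Section 3.3 uses them to select $k$ centers. Theorem 1.2 needs only the last two steps. All proofs are in Appendix B.

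### 3.1. The Median-Forest Algorithm

The following notion captures what a random sample would provide. A map $\pi:S\to\mathbb R^d$ is a *$(K,\Gamma)$-rounding* if every ball $B(u,r)$ contains fewer than $|S|/K$ points $x\in S$ with $\|x-\pi(x)\|>\Gamma r$. The condition covers all radii at once, so no scale has to be guessed.

Our trees resemble random projection trees (Dasgupta & Freund, 2008) with ring separators (Har-Peled et al., 2012). Narayanan (2018) used coordinatewise medians, and recursion on halves, to find a single heavy ball deterministically.

**Lemma 3.1.** *Let $c$ be a coordinatewise median of $S$. In time $O(|S|d)$ one can find $D\ge0$ such that $I=S\cap B(c,D)$ has at least $2|S|/3$ points and one of the following holds:*

- *(point cell) $D=0$;*
- *(ring cell) $D>0$, and at least $|S|/6$ points lie outside $B(c,2D)$;*
- *(spread cell) $D>0$, and the mean squared distance from $I$ to its centroid $\mu$ is at least $D^2/64$.*

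Put $\alpha=10^{-9}$ and $\Gamma=8/\alpha^2$. Given a direction $g$, we define two disjoint parts of a cell $S$:

- For a point cell, $S^-=I$ and $S^+=\emptyset$.
- For a ring cell, $S^-=I$ and $S^+=S\setminus B(c,2D)$.
- For a spread cell, $S^\pm=\{x\in I:\pm\langle x-\mu,g\rangle\ge\alpha D\}$.

Point and ring cells are always *splittable*. A spread cell is splittable if both parts have at least $\alpha|S|$ points. We pad $d$ to a power of two. The next lemma uses the fourth moment method (Berger, 1997).

**Lemma 3.2.** *Given cells $S$ with nonnegative weights and indices $j(S)\in[d]$, one can find $\sigma\in\{\pm1\}^d$ in time $O(d\sum|S|)$ such that the cells splittable in direction $\sigma\circ h_{j(S)}$ carry at least an $\alpha$ fraction of the weight.*

**Algorithm 1** Median-Forest$(S_0,K)$

1. Set $T=\lceil32\alpha^{-3}\ln(2K)\rceil$. Start each tree $j\in[d]$ with the single cell $S_0$.
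2. For $t=1,\dots,T$:
   - Give each current cell $S$ weight $|S|2^{-a(S)}$, where $a(S)$ counts the splits that produced it.
   - Apply Lemma 3.2 to the cells of all trees together, obtaining $\sigma_t$.
   - In tree $j$, use direction $g_{t,j}=\sigma_t\circ h_j$. Divide each splittable cell into $S^-$, $S^+$ and the remainder, omitting empty parts.
3. Let $\pi(x)$ be the closest median among the cells that contained $x$ at the start of some round.

**Lemma 3.3.** *For $|S_0|=m$ and $K\ge2$, Algorithm 1 returns a $(K,\Gamma)$-rounding with $dK^{O(1)}$ distinct images in time $O(md^2\log K)$.*

To remove the extra factor of $d$, we first find a small subspace that passes near every heavy ball.

**Lemma 3.4.** *For $m>K\ge2$, a $(K,\Gamma+3)$-rounding of $m$ points can be computed in time $\tilde O(mdK)$. It has $K^{O(1)}\log m$ distinct images, which lie in a known subspace of dimension $O(K\log m)$.*

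Roundings can now replace the samples in successive sampling (Mettu & Plaxton, 2004; Chen et al., 2018).

**Lemma 3.5.** *Let $K=\lceil16k/\epsilon\rceil$. In time $\tilde O(ndK)$ one can compute a map $\pi$ on $X$ with $K^{O(1)}\log^2n$ distinct images, lying in a known subspace of dimension $O(K\log^2n)$. Some $N'\subseteq N$ with $|N\setminus N'|\le\lfloor\epsilon z/2\rfloor$ satisfies $\sum_{x\in N'}\|x-\pi(x)\|^2=O(OPT)$.*

### 3.2. The Sparse-Cover Algorithm

Let $M=nd$ be the original input size, which we may assume is large, and let $\delta>0$ be a small constant. Throughout the recursion we use the following parameters:

- $s=\lceil M^\delta\rceil$ and $L=\lceil1/\delta\rceil$;
- a power of two $b\in[M^\delta,2M^\delta)$;
- a dimension $\ell=\Theta(\log M)$ large enough for every use of Lemma 2.2 below.

The base case derandomizes a shifted grid (compare Aiger et al., 2014).

**Lemma 3.6.** *For $m\le M$ points in $\mathbb R^\ell$, a pair cover with stretch $O_\delta(1)$ and total size at most $mM^\delta$ can be computed in time $mM^{O(\delta)}$.*

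In higher dimension, divide the coordinates into groups of $b$, padding with zeros. For linear $F:\mathbb R^b\to\mathbb R^\ell$ and $j\in[b]$, let $F_j$ apply $v\mapsto F(h_j\circ v)$ to each group. Its range has dimension $d'=\lceil d/b\rceil\ell$. Number the points, and divide them into *level-$t$ blocks* of $s^t$ consecutive indices. The block hierarchy follows Guha et al. (2000). Averaging over orthogonal projections to avoid false negatives appears in Las Vegas near neighbor search (Wei, 2019).

**Algorithm 2** Sparse-Cover$(Y,r)$

1. If the dimension is at most $\ell$, apply Lemma 3.6 and go to step 4.
2. Start each branch $j\in[b]$ with the single cell $Y$.
3. For $t=1,\dots,L$:
   - In each cell, choose one representative from every level-$(t-1)$ block that meets it.
   - For each cell, list the difference between each point and its representative. Also list all differences between its representatives in a common level-$t$ block.
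   - By Lemma 2.2, find one map $F^t$ with $\|F^te_i\|^2\le2$ for all $i$, such that $\|v\|^2\le\|F^t_jv\|^2\le2\|v\|^2$ whenever $v$ is listed in branch $j$.
   - Replace each cell $P$ of branch $j$ by the subsets of $P$ given by Sparse-Cover$(F^t_j(P),\sqrt{2L}\,r)$.
4. Turn the resulting family of sets into a cover by Lemma 2.3, with exponent $\delta^3$.

In step 3, Lemma 2.2 is applied to the vectors $e_i$ and to the coordinate groups of the listed vectors, each multiplied by the appropriate $h_j$.

**Lemma 3.7.** *If the recursive calls have stretch $\beta'$, then the final cells of all branches form a pair cover of radius $r$ and stretch $5^L\sqrt{2L}\,\beta'$.*

Each branch keeps its index $j$ through all rounds. Hence the number of points grows by a factor of about $b$ while the dimension shrinks by about $b$, and the total work stays almost linear. This gives Theorem 1.3.

### 3.3. The Center-Selection Algorithm

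Let $Y$ be a multiset of at most $n$ points, and let $R>0$. As in Charikar et al. (2001), $R^2$ acts as a penalty for discarding a point. We rank balls by value, following Mettu & Plaxton (2003) and Dupré la Tour & Saulpic (2024). Small balls displace large ones, as in Krishnaswamy et al. (2018).

Let $\mathcal R=\{R,R/2,\dots,r_{\min}\}$, ending at the first radius that is at most $R/\sqrt n$. Round the stretch $\beta$ of Theorem 1.3 up to a power of two, and put $A=32\beta^3$. Compute covers of the distinct locations of $Y$ at all radii $2^iR$ between $r_{\min}$ and $2AR$. Counting multiplicities, define
$$\mathrm{val}(y,r)=r^2\,|H_r(y)|.$$

**Algorithm 3** Center-Selection$(Y,k,R)$

1. Process the pairs $(y,r)$, for locations $y$ and $r\in\mathcal R$, in nonincreasing order of value. Stop as soon as $k$ pairs are active.
   - If some active $(y',r')$ has $r'\le r$ and $y'\in H_{8\beta^2r}(y)$, skip $(y,r)$.
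   - Otherwise, deactivate every active $(y',r')$ with $r'>r$ and $y\in H_{8\beta^2r'}(y')$, and activate $(y,r)$.
2. For each active pair $(c,r_c)$, choose $\tilde c\in H_{2\beta r_c}(c)$ maximizing $\sum_{r\in\mathcal R,\,r\le r_c}\mathrm{val}(\tilde c,r)$.
3. Return the set $C$ of chosen points.

**Lemma 3.8.** *Suppose all but $z'$ points of $Y$ can be served by $k$ centers at cost $\Phi$. Then at most $z'+8\Phi/R^2$ points are farther than $2AR$ from $C$, and*
$$\sum_{x\in Y}\min\{\mathrm{dist}(x,C),R\}^2=O_\beta\big(\Phi+(z'+1)R^2\big).$$
*For $m$ weighted locations in $\mathbb R^d$, the running time is $\tilde O((md)^{1+\rho})$.*

The coefficient of $z'$ in the first bound is exactly one, which is what allows $(1+\epsilon)z$ outliers. Theorems 1.1 and 1.2 follow by a binary search for $R$ over a list whose length does not depend on $\Delta$.

## 4. Conclusion

Euclidean $k$-means admits deterministic constant approximations in time $\tilde O(ndk)$ and in almost linear time. The same holds with $(1+\epsilon)z$ discarded points for fixed $\epsilon$. The constants are far too large for practical use, and we report no experiments. It remains open to obtain small constants, and to make the ratio in Theorem 1.2 polynomial in $1/\rho$.

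## A. Discussion of Running Time Lower Bounds

Neither clustering theorem extends to general metrics, even for $z=0$. Theorem 1.1 would contradict the deterministic lower bound of Costa & Farokhnejad (2025). Theorem 1.2 would contradict the $\Omega(nk)$ query bound of Mettu & Plaxton (2004). Our algorithms avoid these bounds because they read coordinates.

The time in Theorem 1.2 is optimal up to the factor $(nd)^\rho$. Take $k=2$, $z=0$ and the all-zero input. If a deterministic algorithm leaves a coordinate unread, we can change it so that the optimum stays zero while the output has positive cost.

## B. Proofs for Section 3

**Proof of Lemma 3.1.** Let $D_0$ be the least radius for which $B(c,D_0)$ contains at least $2|S|/3$ points. Both $c$ and $D_0$ are found by linear-time selection. If $D_0=0$, or if at least $|S|/6$ points lie outside $B(c,2D_0)$, take $D=D_0$.

Otherwise take $D=2D_0$, so that $|I|>5|S|/6$. Let $\nu^2$ be the mean squared distance from $I$ to $\mu$. In each coordinate $i$, at least half the points of $S$ satisfy $|x_i-\mu_i|\ge|c_i-\mu_i|$, and at least $|S|/3$ of these belong to $I$. Summing over coordinates gives $\|c-\mu\|^2\le3\nu^2$.

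By Markov's inequality, at least $4|I|/5\ge2|S|/3$ points are within $\sqrt5\,\nu$ of $\mu$. Hence $D_0\le(\sqrt3+\sqrt5)\nu\le4\nu$, and $D\le8\nu$. □

**Proof of Lemma 3.2.** Only spread cells need attention. For such a cell, let $x$ be uniform in $I$, and put
$$v=(x-\mu)/D,\qquad V=\langle v,\sigma\circ h_{j(S)}\rangle.$$
Define its score as $\mathbb E_x[V^2-V^4/24]$. The score is at most $6$.

For uniform $\sigma$ we have $\mathbb E_\sigma V^2=\|v\|^2$. Since $\|v\|\le2$, we also have $\mathbb E_\sigma V^4\le3\|v\|^4\le12\|v\|^2$. The expected score is therefore at least $\mathbb E_x\|v\|^2/2\ge1/128$.

Fix the signs one at a time by conditional expectations, so that the weighted average score is at least $1/128$. Suppose the fixed coordinates contribute $a$ to $V$, and the others have $\sum v_i^2=p$ and $\sum v_i^4=q$. The two conditional moments are then $a^2+p$ and $a^4+6a^2p+3p^2-2q$. Thus each sign costs constant time per point.

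Cells with score at least $1/256$ now carry at least $1/1536$ of the weight of the spread cells. In such a cell, $\mathbb EV^2\ge1/256$ and $\mathbb EV^4\le24\,\mathbb EV^2$, so $\mathbb EV^2\le24$. Hölder's inequality gives
$$\mathbb E|V|\ge\frac{(\mathbb EV^2)^{3/2}}{(\mathbb EV^4)^{1/2}}\ge\frac1{1280}.$$
Since $\mathbb EV=0$,
$$\frac1{2560}\le\mathbb E\max\{V,0\}\le\alpha+\sqrt{24\Pr[V\ge\alpha]}.$$
Hence $\Pr[V\ge\alpha]\ge2\alpha$, and likewise for $-V$. As $|I|\ge2|S|/3$, the cell is splittable. □

**Proof of Lemma 3.3.** Each round handles $d$ partitions of $m$ points in time $O(md^2)$. There are at most $d\,3^T=dK^{O(1)}$ medians.

Fix a ball $B(u,r)$, and let $P$ consist of its points with $\|x-\pi(x)\|>\Gamma r$. Suppose that $|P|\ge m/K$. For the analysis, choose $(j,x)$ uniformly from $[d]\times P$, and follow the cell of $x$ in tree $j$. We bound the expected number of splits on this path in two ways.

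*Lower bound.* A split halves the weight of a cell. By Lemma 3.2, the final total weight is at most $md(1-\alpha/2)^T$. So the number of tree–point pairs with at most $\alpha T/4$ splits is at most
$$md\,e^{-\alpha T/2}\,2^{\alpha T/4}\le md/(2K)\le d|P|/2.$$
The expected number of splits is therefore at least $\alpha T/8$.

*Upper bound.* Call a split of $S$ *unbalanced* if one of $S^\pm$ has at least $\alpha|S|$ points but contains less than an $\alpha/2$ fraction of $P\cap S$.

Along the path, $\ln(|P\cap S|/|S|)$ starts at $-\ln K$ or above and never exceeds zero. Given the current cell, its expected increase is the relative entropy between the distributions of $P\cap S$ and of $S$ over the children. This is nonnegative. For an unbalanced split it is at least $\alpha^2/2$, by Pinsker's inequality. Hence the expected number of unbalanced splits is at most $2\alpha^{-2}\ln K\le\alpha T/16$.

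If $P$ meets $I$, then $D>\Gamma r$, because each point of $P\cap S$ is farther than $\Gamma r$ from $c$. So $P$ misses $I$ in a point cell. In a ring cell, $P$ cannot meet both parts, since that would force $D<2r$. Splits of these two types are therefore unbalanced.

Any other split is of a spread cell with $D>\Gamma r$, and each of $S^\pm$ contains at least an $\alpha/2$ fraction of $P\cap S$. On one of these two parts, $|\langle x-u,g_{t,j}\rangle|\ge\alpha D>\alpha\Gamma r$. By (1) and Markov's inequality, for each $t$,
$$\Pr_{j,x}\big[|\langle x-u,g_{t,j}\rangle|>\alpha\Gamma r\big]\le(\alpha\Gamma)^{-2}.$$
Such a split thus occurs in round $t$ with probability at most $2/(\alpha^3\Gamma^2)=\alpha/32$.

The expected number of splits is at most $\alpha T/16+\alpha T/32<\alpha T/8$, a contradiction. □

**Proof of Lemma 3.4.** Call a ball *heavy* for a set if it contains at least a $1/K$ fraction of that set.

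*A crude list.* We first find at most $K$ points such that the center of every heavy ball $B(u,r)$ is within $O(m^2)r$ of one of them. A set with at most $K$ points is its own list. For a larger set $S$, recursively compute lists for its two halves. For each listed point $v$, find its $\lceil|S|/K\rceil$ nearest points in $S$, and let $r_v$ be their largest distance from $v$. Scan the listed points by increasing $r_v$. Keep $v$ if its nearest points are disjoint from those of all points already kept. At most $K$ points are kept.

A ball that is heavy for $S$ is heavy for one half. If that half supplies $v$ with $\|v-u\|\le\Lambda r$, then $r_v\le(\Lambda+1)r$. Some kept point is within $2r_v$ of $v$, hence within $(3\Lambda+2)r$ of $u$. Over $\lceil\log_2m\rceil$ levels the factor grows to $O(m^2)$. The time is $\tilde O(mdK)$.

*Improving a subspace.* Start with the span $W$ of this list. Form a matrix whose rows are the nonzero components of the points orthogonal to $W$, scaled to unit length. Apply Lemma 2.1 with $q=100K$, and add the returned rows to $W$ to obtain $W'$.

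Fix a heavy ball $B(u,r)$, and let $D=\mathrm{dist}(u,W)$ and $D'=\mathrm{dist}(u,W')$. If $D'>r$, let $v$ be the unit vector along the component of $u$ orthogonal to $W'$. Each point of the ball gives a row whose inner product with $v$ is at least $(D'-r)/(D+r)$. The returned rows are orthogonal to $v$, so
$$\frac mK\Big(\frac{D'-r}{D+r}\Big)^2\le\frac m{100K}.$$
In all cases, $D'\le r+(D+r)/10$. After $O(\log m)$ repetitions, $\dim W=O(K\log m)$, and $\mathrm{dist}(u,W)\le2r$ for every heavy ball.

*Rounding.* Project the points onto $W$ and run Algorithm 1 there. This takes time $\tilde O(mdK)$, because $\dim W\le\min\{d,\tilde O(K)\}$. A ball that is not heavy satisfies the rounding condition trivially. In a heavy ball, projection moves each point by at most $3r$, and the projected points still lie in a ball of radius $r$. Lemma 3.3 completes the proof. □

**Proof of Lemma 3.5.** Write $\Gamma'=\Gamma+3$, and let $n_i$ be the number of unsettled points in round $i$. While $n_i>\max\{8z,K\}$, apply Lemma 3.4 to these points and settle the $\lceil n_i/2\rceil$ that move least. In the final round, settle all remaining points. Use the identity map if there are at most $K$ of them, and Lemma 3.4 otherwise. There are $O(\log n)$ rounds, which gives the time, image and dimension bounds.

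Consider a nonfinal round, and let $\tau_i>0$ be the largest movement of a point it settles. At least $n_i/2$ points move by $\tau_i$ or more under that round's map. Fewer than $kn_i/K\le n_i/8$ of them are within $\tau_i/(2\Gamma')$ of $C^*$, and at most $z<n_i/8$ are outliers. So at least $n_i/4$ inliers are farther than $\tau_i/(2\Gamma')$ from $C^*$.

Let $\phi(t)$ be the $\lceil t\rceil$-th largest squared distance from an inlier to $C^*$. The total squared movement in round $i$ is at most
$$n_i\tau_i^2\le4\Gamma'^2n_i\,\phi(n_i/4)\le32\Gamma'^2\int_{n_i/8}^{n_i/4}\phi(t)\,dt.$$
These intervals have disjoint interiors, so the nonfinal rounds contribute at most $32\Gamma'^2\,OPT$.

If the final round moves any point, it has at most $8z$ points. Put $h=\lfloor\epsilon z/2\rfloor$. For every $r\ge0$, fewer than $8zk/K\le\epsilon z/2$ of its points are within $r$ of $C^*$ and move by more than $\Gamma'r$. So there are at most $h$ such points.

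Obtain $N'$ from $N$ by deleting the $h$ inliers of this round that move most, or all of them if there are fewer. For every $r$, the number of remaining inliers of this round that move by more than $\Gamma'r$ is then at most $|\{x\in N:\mathrm{dist}(x,C^*)>r\}|$. Integrating over $r^2$ bounds their total squared movement by $\Gamma'^2\,OPT$. □

**Proof of Lemma 3.6.** Since $\ell=O(\log M)$, there are constants $\eta\in(0,1)$ and $J\in\mathbb N$ with $(2^\eta(1+4/J))^\ell\le M^\delta$. Put $\lambda=r/\sqrt{\eta\ell}$. We build a grid of side $J\lambda$ one coordinate at a time, choosing each offset from $\{0,\lambda,\dots,(J-1)\lambda\}$.

Initially each point has one copy, with load $0$. When coordinate $i$ is processed, each copy of $x$ is replaced by one copy for each grid interval $Q$, with its load increased by $\lfloor\mathrm{dist}(x_i,Q)/\lambda\rfloor^2$. Copies whose load would exceed $\eta\ell$ are not created. We choose the offset that minimizes $\Psi=\sum2^{-\mathrm{load}}$, summed over all copies.

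Each interval not containing $x_i$ has its own endpoint nearest to $x_i$. Each multiple of $\lambda$ is an endpoint for exactly one offset. Averaged over offsets, $\Psi$ therefore grows by a factor of at most
$$1+\frac2J\sum_{a\ge0}2^{-a^2}\le1+\frac4J.$$
Every copy contributes at least $2^{-\eta\ell}$, so there are never more than $mM^\delta$ copies.

For each grid cube, output the points that have a copy in it. If $\|x-y\|\le r$, then $y$ has load at most $r^2/\lambda^2=\eta\ell$ in the cube containing $x$. Hence the output is a pair cover. A point with a copy in a cube is within $2\lambda\sqrt\ell$ of that cube, so the stretch is at most $\beta_0=(J+4)/\sqrt\eta$.

To locate intervals in time independent of $\Delta$, first sort each coordinate and shorten every gap longer than $2\beta_0r$ to $2\beta_0r$. This preserves the difference of any pair whose distance is at most $\beta_0r$ before or after the change. The coordinates then span polynomially many multiples of $\lambda$, and binary search suffices. □

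**Proof of Lemma 3.7.** Let $\|x-y\|\le r$. Applying (1) to each coordinate group gives
$$\frac1b\sum_{j=1}^b\sum_{t=1}^L\|F_j^t(x-y)\|^2\le2Lr^2.$$
So one branch $j$ has $\|F^t_j(x-y)\|\le\sqrt{2L}\,r$ for every $t$. In that branch, $x$ and $y$ share a cell after every round.

For the diameter, put $a_0=0$ and $a_t=5a_{t-1}+\sqrt{2L}\,\beta'$. We claim that after round $t$, two points in the same cell and the same level-$t$ block are within $a_tr$ of each other. This is trivial for $t=0$.

For $t\ge1$, let $x,y$ be such points, and let $x',y'$ be their representatives in the parent cell. The vectors $x-x'$, $y-y'$ and $x'-y'$ were all listed. By induction, the first two have length at most $a_{t-1}r$. Thus
$$\|x'-y'\|\le\|F^t_j(x'-y')\|\le\|F^t_j(x-y)\|+2\sqrt2\,a_{t-1}r\le\big(\sqrt{2L}\,\beta'+3a_{t-1}\big)r.$$
The triangle inequality gives $\|x-y\|\le a_tr$.

Since $s^L\ge n$, there is only one level-$L$ block. Every final cell therefore has diameter at most $a_Lr\le5^L\sqrt{2L}\,\beta'r$. □

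**Proof of Theorem 1.3.** Consider a call on $m\le n$ points, and write $d$ for its current dimension. If $d>b$, then $d'\le2d\ell/b\le d/\sqrt b$. If $\ell<d\le b$, then $d'=\ell$. The recursion therefore has depth $O(1/\delta)$. By Lemmas 2.3, 3.6 and 3.7, the final stretch depends only on $\delta$.

Every returned cover puts each point in at most $\omega=O(n^{\delta^3})$ sets. Within one branch, each point thus lies in at most $\omega^L=O(M^{2\delta^2})$ cells at any time. A cell $P$ lists at most $(s+1)|P|$ vectors. Hence Lemma 2.2 always receives $M^{O(1)}$ vectors, which justifies the choice of $\ell$. The nonrecursive work of the call is $md\,M^{O(\delta)}$.

Call $md$ the *volume* of the call. Its immediate recursive calls have total volume at most $bL\omega^Lmd'$. If $d>b$, this is at most $2\ell L\omega^Lmd=O(M^{3\delta^2})md$. If $\ell<d\le b$, it is $M^{O(\delta)}md$, and this case occurs at most once on each recursion path. The total volume of all calls, and hence the total time, is $M^{1+O(\delta)}$. Take $\delta$ to be a sufficiently small multiple of $\min\{\rho,1\}$. □

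**Proof of Lemma 3.8.** Let $Y_{in}$ be the served points of the comparison solution. Move each of its centers to the nearest point of $Y$. This gives a set $O$ of at most $k$ centers. With $e(x)=\mathrm{dist}(x,O)$, we have $\Phi':=\sum_{x\in Y_{in}}e(x)^2\le4\Phi$.

*Processed pairs are close to $C$.* A pair of radius $r$ is deactivated only by a pair of radius at most $r/2$ within distance $8\beta^3r$. Following such replacements leads to a finally active pair of radius at most $r$ within distance $16\beta^3r$. Skipping adds at most $8\beta^3r$, and step 2 adds at most $2\beta^2r$. So every processed pair $(y,r)$ has $\mathrm{dist}(y,C)\le Ar$.

For $o\in O$, let $t_o$ be the largest $r\in\mathcal R$ with $Ar<\mathrm{dist}(o,C)$, if there is one. The pair $(o,t_o)$ is unprocessed. A point $x$ served by $o$ satisfies
$$\min\{\mathrm{dist}(x,C),R\}\le e(x)+2At_o,$$
and $t_o<e(x)$ unless $x\in H_{t_o}(o)$. If $t_o$ does not exist, then $\mathrm{dist}(o,C)\le AR/\sqrt n$. Summing over all points,
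$$\sum_{x\in Y}\min\{\mathrm{dist}(x,C),R\}^2=O_\beta\Big(\Phi'+(z'+1)R^2+\sum_o\mathrm{val}(o,t_o)\Big), \tag{2}$$
where the last sum is over those $o$ for which $t_o$ exists.

Moreover, a point of $Y_{in}$ farther than $2AR$ from $C$ either has $e(x)>R$ or lies in $H_R(o)$ for some $o$ with $t_o=R$. At most $\Phi'/R^2$ points are of the first kind.

If fewer than $k$ pairs are finally active, then all pairs were processed. No $t_o$ exists, and both claims follow. So assume that $k$ pairs are active, and let $f$ be the value of the last processed pair. Active pairs have value at least $f$, and unprocessed pairs have value at most $f$.

*Three kinds of active pairs.* Two active pairs satisfy $\|c-c'\|>8\beta^2\max\{r_c,r_{c'}\}$. Their *territories* $B(c,4\beta^2r_c)$ are therefore disjoint. Call $c$:

- *missed* if $B(c,2\beta r_c)$ contains no center of $O$;
- *matched* if it is not missed and its territory contains exactly one center of $O$, called its partner;
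- *crowded* otherwise.

Let $k_0,k_1,k_2$ count the three kinds. Since $k_1+2k_2\le k=k_0+k_1+k_2$, we have $k_2\le k_0$. So at most $2k_0$ centers of $O$ are not partners. Also, at most $k_0$ centers of $O$ lie outside all the balls $B(c,2\beta r_c)$.

If $c$ is missed, every $x\in H_{r_c}(c)$ has $e(x)>r_c$. Hence
$$f\le r_c^2|H_{r_c}(c)|\le\sum_{x\in H_{r_c}(c)\cap Y_{in}}e(x)^2+R^2\,|H_{r_c}(c)\setminus Y_{in}|.$$
These sets are disjoint. Let $z_0\le z'$ be the number of their points outside $Y_{in}$. All of these points are within $AR$ of $C$, and
$$k_0f\le\Phi'+z_0R^2. \tag{3}$$

*Counting far points.* A center $o$ with $t_o=R$ lies outside every $B(c,2\beta r_c)$, and $|H_R(o)|\le f/R^2$. By (3), the number of points farther than $2AR$ from $C$ is at most
$$(z'-z_0)+\frac{\Phi'}{R^2}+\frac{k_0f}{R^2}\le z'+\frac{2\Phi'}{R^2}\le z'+\frac{8\Phi}{R^2}.$$

*Bounding the cost.* Centers that are not partners contribute at most $2k_0f\le2(\Phi'+z'R^2)$ to the last sum in (2).

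Let $o$ be the partner of $c$, and suppose that $t_o$ exists. Both $o$ and $\tilde c$ lie in $H_{2\beta r_c}(c)$, so $At_o<\|o-\tilde c\|\le2\beta^2r_c$. It follows that $t_o\le r_c$, and that $H_{t_o}(o)$ and $H_{t_o}(\tilde c)$ are disjoint. The choice of $\tilde c$ in step 2 gives
$$\mathrm{val}(o,t_o)\le\sum_{r\le r_c}r^2\,|H_r(o)\setminus H_r(\tilde c)|\le\sum_{r\le r_c}r^2\,|H_r(\tilde c)\setminus H_r(o)|.$$

A point $x\in H_r(\tilde c)\setminus H_r(o)$ is farther than $r$ from $o$. It lies in $B(c,3\beta^2r_c)$, so it is also farther than $r$ from every center outside the territory. Thus $e(x)>r$. The right-hand side is therefore at most $\frac43\sum\min\{e(x),R\}^2$, summed over the territory. All partners together contribute at most $\frac43(\Phi'+z'R^2)$, and (2) gives the cost bound.

*Running time.* For each set of the cover at radius $8\beta^2r$, maintain two records. One is the number of active pairs of radius at most $r$ located in the set. The other is the list of active pairs of radius $r$ to which the set is assigned. Each pair is activated and deactivated at most once, and each update touches only sets containing its location. With the $O(\log n)$ calls to Theorem 1.3, the time is $\tilde O((md)^{1+\rho})$. □

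**Proof of Theorems 1.1 and 1.2.** The case $(1+\epsilon)z\ge n$ is trivial. We have $OPT=0$ exactly when the $k$ most frequent locations contain at least $n-z$ points, and sorting detects this. So assume $OPT>0$.

For Theorem 1.1, take $\pi$ and $N'$ from Lemma 3.5. For Theorem 1.2, take the identity map and $N'=N$. Put $h=\lfloor\epsilon z/2\rfloor$ and $t=\lfloor\epsilon z\rfloor-h+1$, so that $t\ge\max\{1,\epsilon z/2\}$.

*One guess.* Given $U>0$, set $R^2=\kappa U/t$ for a large constant $\kappa$. Run Algorithm 3 on the multiset
$$Y=\{\pi(x):\|x-\pi(x)\|\le R\}.$$

Suppose $U\ge OPT$. Let $N''$ consist of the points of $N'$ that move by at most $R$. Then $|N'\setminus N''|=O(OPT/R^2)$. The centers $C^*$ serve $\pi(N'')$ at cost $\Phi=O(OPT)$, and $Y$ has $z'=|Y|-|N''|\le z+h$ other points.

Discard the points omitted from $Y$, and those whose images are farther than $2AR$ from $C$. By Lemma 3.8, their number is at most
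$$n-|N''|+8\Phi/R^2\le z+h+O(t/\kappa)<z+h+t.$$
This number is an integer, so it is at most $z+\lfloor\epsilon z\rfloor$. The other points have total squared movement $O(OPT)+z'R^2$. By Lemma 3.8, their cost is $O_\beta(OPT+(z+1)R^2)=O_\beta(U/\epsilon)$.

*Testing a guess.* For $y\in Y$, let $\hat d(y)=\beta r$, where $r$ is the least computed radius for which $H_r(y)$ meets $C$. If there is no such radius, let $\hat d(y)=\infty$. These values are found by marking the sets that contain centers. We always have $\hat d(y)\ge\mathrm{dist}(y,C)$. When $\mathrm{dist}(y,C)\le2AR$, we also have $\hat d(y)\le\beta\max\{2\,\mathrm{dist}(y,C),r_{\min}\}$.

Give each $x$ the estimate $(\|x-\pi(x)\|+\hat d(\pi(x)))^2$, or $\infty$ if it was omitted from $Y$. Accept $U$ if the smallest $n-\lfloor(1+\epsilon)z\rfloor$ estimates sum to at most $\kappa'U/\epsilon$, for a large constant $\kappa'$ depending on $\beta$. Every $U\ge OPT$ is accepted. Every accepted guess yields a solution of cost at most $\kappa'U/\epsilon$.

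*Searching without the aspect ratio.* Sort each coordinate and collect the positive gaps between consecutive values. Let $D$ be the largest diameter of an optimal cluster, so that $D^2/2\le OPT\le nD^2$. Some gap $\gamma$ lies in $[D/(n\sqrt d),D]$. Hence the $\tilde O(nd)$ numbers $2^i\gamma^2$, over all gaps $\gamma$ and all $-1\le i\le\lceil\log_2(n^3d)\rceil$, include one in $[OPT,2\,OPT]$.

Sort these numbers. The largest is accepted. Binary search finds an accepted one that is either first in the list or preceded by a rejected one. Rejected guesses are below $OPT$, so the guess found is at most $2\,OPT$. Return its solution, adding arbitrary centers if there are fewer than $k$.

*Running time.* There are $O(\log(nd))$ guesses. For Theorem 1.2, each takes time $\tilde O((nd)^{1+\rho})$, and starting from a smaller $\rho$ absorbs the logarithms.

For Theorem 1.1, express the images in an orthonormal basis of the subspace of Lemma 3.5. There are $m\le\min\{n,\tilde O(K^{c_0})\}$ locations, for an absolute constant $c_0$, in dimension $d_0\le\min\{d,\tilde O(K)\}$. Take $\rho=1/(c_0+1)$, so that $\beta$ is an absolute constant. Then $(md_0)^{1+\rho}=\tilde O(ndK)$, and the total time is $\tilde O(ndk/\epsilon)$. □
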